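\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{\textbf{A}\hspace{-3pt}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\SW}{\mathbf{SW}_1}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ts}{\theta_\star}
\newcommand{\tn}{\hat\theta_n}
\newcommand{\ps}[2]{\langle #1,#2\rangle}
\newcommand{\Aref}[1]{\textbf{A}\ref{#1}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Fav}{Fav}
\DeclareMathOperator{\Leb}{Leb}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

\title{Minimum Sliced-Wasserstein Estimation without Differentiability:\\ Limit Laws and Exact Rates}
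\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimum Sliced-Wasserstein estimators are intended for generative models that may have no density. Their central limit theorem nevertheless assumes that the projected distribution functions are differentiable in $L^1$ with respect to the parameter, which can fail at every parameter for a one-layer ReLU network. We ask what the estimator does without this assumption. We first prove a limit theorem for every Lipschitz model, at almost every parameter satisfying the usual identifiability and moment conditions. The limit criterion is the known one plus a seminorm, which acts as a Lasso penalty. We compute this seminorm for neural networks, and show that with positive probability the limit lies in its kernel. We then determine rates in location models: the error is the width at which a random slab through a data point contains about $\sqrt n$ of the $n$ observations. In particular, the rate is exactly $n^{-1/2}$ if and only if almost every projection of the data has a density. For length measure on a set, this means that the set is rectifiable. The exact rate is $n^{-1/(2s)}$ on regular sets of dimension $s<1$, and $(\sqrt n\log n)^{-1}$ on certain Cantor sets of dimension one.
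\end{abstract}

\section{Introduction}

A minimum distance estimator selects, in a family $\{\mu_\theta:\theta\in\Theta\}$, the distribution closest to the empirical measure $\hat\mu_n$ of independent observations $Y_1,\dots,Y_n$. With the Sliced-Wasserstein distance of order $1$, one obtains the minimum Sliced-Wasserstein estimator (MSWE)
\begin{equation}\label{eq:mswe}
 \tn\in\argmin_{\theta\in\Theta}\ \SW(\hat\mu_n,\mu_\theta).
\end{equation}
No likelihood appears in \eqref{eq:mswe}. The method therefore applies when $\mu_\theta$ is the output law of a neural network, which may have atoms and may live on a set of low dimension.

The asymptotic theory of the MSWE is due to Nadjahi, Durmus, \c{S}im\c{s}ekli and Badeau \cite{nadjahi}, who built on Pollard's general method \cite{pollard} and on its application to the univariate Wasserstein distance by Bernton et al.\ \cite{bernton}. Let $F_\theta(u,\cdot)$ be the distribution function of the projection of $\mu_\theta$ on the direction $u$, and let $\ts$ be the true parameter. Theorem 6 of \cite{nadjahi} identifies the limit of $\sqrt n(\tn-\ts)$ as the minimizer of $h\mapsto\|G-\ps hD\|_{L^1}$, when this minimizer is unique. Besides identifiability, it has two main hypotheses. The first is that the projected empirical process converges in $L^1$ to a limit $G$. The second is \emph{norm differentiability}:\footnote{This is Assumption 7 of \cite{nadjahi}. We read its remainder as $o(|h|)$, as in \cite{pollard,bernton}.}
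\begin{equation}\label{eq:nd}
 \|F_{\ts+h}-F_{\ts}-\ps hD\|_{L^1}=o(|h|).
\end{equation}

The first hypothesis is now understood. It was verified by Goldfeld et al.\ \cite{goldfeld}, and Xu and Huang \cite{xu} showed that it is equivalent to a moment condition. To our knowledge, the second has remained an assumption. Its analogue is also assumed for the smoothed Wasserstein distance \cite{sadhu}, while the results of \cite{fan} on parameter-dependent supports concern quadratic sliced distances. It does not follow from smoothness of the generator in $\theta$. Rademacher's theorem fails for maps into $L^1$, and the classical counterexample is the distribution function of the model $\mu_\theta=\delta_\theta$.

In this paper, we ask which generative models satisfy \eqref{eq:nd}, and how the MSWE behaves in those that do not. We first show that every $\SW$-Lipschitz model has, at almost every parameter, a derivative made of an integrable function $D$ and a seminorm $S$. The limit of the MSWE then minimizes
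\[
 h\mapsto\|G-\ps hD\|_{L^1}+S(h),
\]
and \eqref{eq:nd} is exactly the case $S=0$. For a neural network, $S$ measures the average speed of the output over the latent region on which the network is locally constant. However small this region is, the limit falls in the kernel of $S$ with positive probability. The same effect is known for the Lasso \cite{knight}, but \eqref{eq:mswe} contains no penalty. Finally, we give matching upper and lower criteria for the rate in an arbitrary non-atomic location model. All results include $d=1$, and hence the minimum Wasserstein estimator studied in \cite{bernton}.

Our differentiation theorem combines Kirchheim's metric differential \cite{kirchheim} with the link between Lipschitz maps into $L^1$ and functions of bounded variation, which was exploited by Cheeger and Kleiner \cite{cheeger}. Park and Slep\v{c}ev \cite{park} showed that the local geometry of the sliced distance of order $2$ differs near discrete and near absolutely continuous measures. Our examples show that, for order $1$, the statistical dividing line is given by the projection theorems of geometric measure theory \cite{mattila}.

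\section{Preliminaries and Technical Background}

The set $\Theta\subset\R^k$ is open, and each $\mu_\theta$ is a probability measure on $\R^d$ with a finite first moment. The observations are i.i.d.\ from $\mu_\star=\mu_{\ts}$. We write $|\cdot|$ for the Euclidean norm, $\sigma$ for the uniform distribution on $\Sph$, and $\mu^u$ for the image of $\mu$ under $y\mapsto\ps uy$. We set $\kappa_d=\int|u_1|\,\rmd\sigma(u)$ and $\sign0=0$. The notation $X_n\asymp_\PP a_n$ means that $\lim_{M\to\infty}\limsup_n\PP(X_n/a_n\notin[1/M,M])=0$.

\medskip\noindent\textbf{Sliced-Wasserstein distance.}
Let $\lambda=\sigma\otimes\Leb$ on $\Sph\times\R$, and let $\|\cdot\|$ be the norm of $L^1(\lambda)$. For $x=(u,t)$, let $\mathsf H_x=\{y:\ps uy\le t\}$ and $F_\mu(x)=\mu(\mathsf H_x)$. The distance $\SW$ is the $\sigma$-average of the Wasserstein distances of order $1$ between projections, that is,
\begin{equation}\label{eq:sw}
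 \SW(\mu,\nu)=\|F_\mu-F_\nu\|=\int_{\Sph}\int_0^1|F_\mu^{-1}(u,v)-F_\nu^{-1}(u,v)|\,\rmd v\,\rmd\sigma(u).
\end{equation}
We abbreviate $F_{\mu_\theta}$, $F_{\mu_\star}$ and $F_{\hat\mu_n}$ to $F_\theta$, $F_\star$ and $\hat F_n$. On $\Sph\times\R$, convergence \emph{in measure} refers to the probability measure $\rmd\pi=\frac12e^{-|t|}\rmd\lambda$.

\medskip\noindent\textbf{Projected empirical process.}
Let $G_n=\sqrt n(\hat F_n-F_\star)$, and let $G$ be a jointly measurable centered Gaussian process with covariance $\mu_\star(\mathsf H_x\cap\mathsf H_{x'})-F_\star(x)F_\star(x')$. By \cite[Theorem 1]{xu}, $G_n$ converges in law to $G$ in $L^1(\lambda)$ if and only if the following holds.
\begin{assumption}\label{a:moment}
$\int_0^\infty\mu_\star(|y|>t)^{1/2}\,\rmd t<\infty$.
\end{assumption}

\section{Asymptotics of the MSWE without Differentiability}

We state the results in this section and prove them in Appendix~\ref{app:proofs}.

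\subsection{Derivative of a Lipschitz model}

Our only smoothness assumption is the following.
\begin{assumption}\label{a:lip}
The map $\theta\mapsto\mu_\theta$ is locally Lipschitz for $\SW$.
\end{assumption}
For $h\in\R^k$ and small $\eps>0$, let $\Delta_\eps(h)=(F_{\ts+\eps h}-F_{\ts})/\eps$.
\begin{definition}
A parameter $\ts$ is \emph{regular}, with derivative $(D,S)$, if $D\in L^1(\lambda;\R^k)$, $S$ is a seminorm on $\R^k$, and for every $h\in\R^k$, as $\eps\downarrow0$,
\[
 \Delta_\eps(h)\to\ps hD\ \text{ in measure},\qquad \|\Delta_\eps(h)-\ps hD\|\to S(h).
\]
We then set $N(h)=\|\ps hD\|+S(h)$.
\end{definition}

\begin{theorem}[Differentiation almost everywhere]\label{thm:diff}
Assume \Aref{a:lip}. Then Lebesgue-almost every $\ts\in\Theta$ is regular. At a regular parameter, $\SW(\mu_{\ts+h},\mu_{\ts})=N(h)+o(|h|)$, and the model is norm differentiable if and only if $S=0$.
\end{theorem}
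The seminorm $S$ records the part of the difference quotient that concentrates on sets of vanishing measure.

\subsection{Asymptotic distribution}

\begin{assumption}\label{a:ident}
There is $c>0$ such that $\SW(\mu_\theta,\mu_\star)\ge c\min(|\theta-\ts|,1)$ for all $\theta\in\Theta$.
\end{assumption}
At a regular parameter, Theorem~\ref{thm:diff} shows that \Aref{a:ident} holds if and only if $N$ is a norm and $\SW(\mu_\theta,\mu_\star)$ is bounded away from zero outside each neighborhood of $\ts$. When $S=0$, these are the linear independence and separation conditions of \cite{nadjahi}. Define
\[
 M(g,h)=\|g-\ps hD\|+S(h),\qquad g\in L^1(\lambda),\ h\in\R^k .
\]

\begin{theorem}[Limit law]\label{thm:limit}
Assume \Aref{a:moment}, \Aref{a:lip} and \Aref{a:ident}, and let $\ts$ be regular. Let $\tn$ be measurable with $\SW(\hat\mu_n,\mu_{\tn})\le\inf_\theta\SW(\hat\mu_n,\mu_\theta)+o_\PP(n^{-1/2})$, and let $H_n=\sqrt n(\tn-\ts)$. Then
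\[
 \sqrt n\,\inf_{\theta\in\Theta}\SW(\hat\mu_n,\mu_\theta)\ \xrightarrow{w}\ \min_{h\in\R^k}M(G,h).
\]
The sequence $(G_n,H_n)$ is tight, and in each of its limits in law $(G,H)$, the vector $H$ minimizes $M(G,\cdot)$ almost surely. In particular, if the minimizer is almost surely unique, then
\[
 \sqrt n(\tn-\ts)\ \xrightarrow{w}\ \argmin_{h\in\R^k}\ \big\{\|G-\ps hD\|+S(h)\big\}.
\]
\end{theorem}
For $S=0$ we recover the limits in Theorems 5 and 6 of \cite{nadjahi}. None of our later results needs uniqueness of the minimizer.

The theorem also covers the expected-distance estimator of \cite{nadjahi}, computed from $m$ generated samples, when $m/n\to\infty$ and the integral in \Aref{a:moment} is bounded over the model. Indeed, the two objectives differ by at most $m^{-1/2}\sup_\theta\|\sqrt{F_\theta(1-F_\theta)}\|=o(n^{-1/2})$.

\subsection{The penalty for neural generators}

Suppose that $\mu_\theta$ is the law of $T_\theta(Z)$, where $Z$ has a density on $\R^q$, and write $Y=T_{\ts}(Z)$.
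\begin{assumption}\label{a:gen}
The map $T_{\ts}$ is real analytic on an open set of full Lebesgue measure. There is an integrable random $d\times k$ matrix $V$ such that $\E|T_{\ts+h}(Z)-Y-Vh|=o(|h|)$.
\end{assumption}

\begin{theorem}[Derivative of a generator]\label{thm:net}
Under \Aref{a:gen}, the parameter $\ts$ is regular, with
\begin{align*}
 D(u,t)&=-\partial_t\,\E\big[V^\top u\ \one\{\nabla_zT_{\ts}(Z)\ne0,\ \ps uY\le t\}\big],\\
 S(h)&=\kappa_d\,\E\big[\,|Vh|\ \one\{\nabla_zT_{\ts}(Z)=0\}\big].
\end{align*}
Moreover,
\begin{equation}\label{eq:ac}
 |D(u,t)|\,\rmd t\ll\mu_\star^u\quad\text{for $\sigma$-almost every }u.
\end{equation}
Suppose that $T_\theta$ is a feed-forward network, that $\theta$ lists some of its weights and biases, that its activations are Lipschitz and analytic off a finite set, and that $\E|Z|<\infty$. Then \Aref{a:lip} holds, and \Aref{a:gen} holds at almost every $\ts$.
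\end{theorem}
Thus a low-dimensional support is by itself no obstacle to \eqref{eq:nd}. For example, $S=0$ whenever $T_{\ts}$ is non-constant and analytic on $\R^q$, even if $q=1$. In contrast, $S\ne0$ if the output bias is trained and some hidden ReLU layer is entirely inactive with positive probability. Our next result shows that the penalty then always affects the estimator.

\begin{theorem}[The limit charges the kernel of $S$]\label{thm:kernel}
In the setting of Theorem~\ref{thm:limit}, assume \eqref{eq:ac}. Then, on an event of probability $p>0$, every minimizer of $M(G,\cdot)$ belongs to $\ker S$. Consequently,
\[
 \liminf_{n\to\infty}\PP\big(\dist(\tn-\ts,\ker S)<\delta/\sqrt n\big)\ge p\qquad\text{for every }\delta>0 .
\]
\end{theorem}
No lower bound on the size of $S$ is required. To handle small penalties, we use the Borsuk--Ulam theorem to find a point in the support of $G$ at which the unpenalized criterion has zero gradient at the origin.

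\subsection{Exact rates of convergence}\label{sec:rates}

The limit in Theorem~\ref{thm:limit} can be zero, and it then does not give the rate. We determine the rate in the \emph{location model}, where $\Theta=\R^d$ and $\mu_\theta$ is the translate by $\theta$ of a fixed measure $\mu$. In this model, $\tn$ denotes any measurable exact minimizer in \eqref{eq:mswe}. Let $U\sim\sigma$ and $Y\sim\mu$ be independent, and consider the mass of a random slab,
\[
 Q(r)=\mu\{y:|\ps U{y-Y}|\le r\}.
\]

\begin{theorem}[Slab criterion]\label{thm:slab}
In the location model, let $\mu$ be non-atomic with a finite first moment, and let $(r_n)$ be any positive sequence.
\begin{enumerate}
\item[(a)] If $\sqrt n\,Q(r_n)\to\infty$ in probability, then $|\tn-\ts|/r_n\to0$ in probability.
\item[(b)] If $\sqrt n\,Q(r_n)\to0$ in probability, then $|\tn-\ts|/r_n\to\infty$ in probability.
\end{enumerate}
\end{theorem}

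Together with Theorem~\ref{thm:kernel}, this characterizes the location models in which the rate of \cite{nadjahi} is exact.

\begin{corollary}\label{cor:iff}
In the location model, let $\mu$ be any measure satisfying \Aref{a:moment}, and let $w(u)$ be the mass of the singular part of $\mu^u$. Every $\ts$ is regular, with $S(h)=\int|\ps uh|\,w(u)\,\rmd\sigma(u)$, and
\[
 |\tn-\ts|\asymp_\PP n^{-1/2}\quad\Longleftrightarrow\quad w=0\ \ \sigma\text{-almost everywhere}.
\]
If $w>1/2$ almost everywhere, then $|\tn-\ts|=o_\PP(n^{-1/2})$.
\end{corollary}
The order of the distance matters here. The MSWE of order $2$ in a location model is the sample mean minus the mean of $\mu$, so its rate does not depend on the fine structure of $\mu$.

\section{Examples}

\noindent\textbf{A one-layer ReLU generator:}
Let $Z\sim\mathcal N(0,\mathbf I_d)$ and $T_\theta(z)_i=b_i+a_i\max(z_i,0)$, where $\theta=(a,b)$ ranges over a bounded open subset of $(0,\infty)^d\times\R^d$. Here \Aref{a:moment}, \Aref{a:lip} and \Aref{a:gen} hold at every parameter. The generator is constant on the negative orthant, so
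\[
 S(h_a,h_b)=\kappa_d\,2^{-d}\,|h_b| .
\]
Hence \eqref{eq:nd} fails everywhere. Comparing means gives $N(h)\ge\kappa_d|h_b+h_a/\sqrt{2\pi}|$, and since also $N\ge S$, the seminorm $N$ is a norm. The model is continuous and identifiable on the compact closure of $\Theta$, because the support determines $b$ and the mean then determines $a$. Therefore \Aref{a:ident} holds. By Theorem~\ref{thm:kernel}, every limit law of $\sqrt n(\hat b_n-b_\star)$ has an atom at zero.

\medskip\noindent\textbf{Sets of finite length:}
Let $\mathcal H^1$ denote one-dimensional Hausdorff measure. A set is \emph{rectifiable} if it is covered, up to an $\mathcal H^1$-null set, by countably many $C^1$ curves.
\begin{corollary}\label{cor:rect}
In the location model, let $\mu$ be the normalized restriction of $\mathcal H^1$ to a compact set $K$ with $0<\mathcal H^1(K)<\infty$. Then $|\tn-\ts|\asymp_\PP n^{-1/2}$ if and only if $K$ is rectifiable. If the purely unrectifiable part of $K$ carries more than half of its length, then $|\tn-\ts|=o_\PP(n^{-1/2})$.
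\end{corollary}

\noindent\textbf{Fractal distributions:}
A measure $\mu$ with compact support $K$ is \emph{Ahlfors $s$-regular}, $s>0$, if $cr^s\le\mu(B(y,r))\le Cr^s$ for all $y\in K$ and $r\le1$. The Favard length of the $r$-neighborhood of $K$ is
\[
 \Fav(r)=\int_{\Sph}\Leb\{t:\ |t-\ps uy|\le r\text{ for some }y\in K\}\,\rmd\sigma(u).
\]
\begin{corollary}\label{cor:fractal}
In the location model, let $\mu$ be Ahlfors $s$-regular.
\begin{enumerate}
\item[(a)] If $s\ne1$, then $|\tn-\ts|\asymp_\PP n^{-1/(2\min(s,1))}$.
\item[(b)] If $s=1$, then $\lim_{\delta\to0}\limsup_n\PP\big(|\tn-\ts|\le\delta/(\sqrt n\log n)\big)=0$. If in addition $\Fav(r)\le C(\log\frac1r)^{-\beta}$ for small $r$, then $|\tn-\ts|=O_\PP\big(n^{-1/2}(\log n)^{-\beta}\big)$.
\end{enumerate}
\end{corollary}
Following Peres and Solomyak \cite{peres}, Chang, Shmerkin and Suomala \cite{chang} obtained Ahlfors $1$-regular random Cantor sets in the plane for which the Favard bound holds with $\beta=1$. On these sets,
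\[
 |\tn-\ts|\asymp_\PP\frac1{\sqrt n\,\log n}.
\]
For the four-corner Cantor set, every $\beta<1/6$ is admissible by \cite{npv}. The decay of its Favard length is the Buffon needle problem, also studied in the recent preprint \cite{fourcorner}. Any better exponent transfers to the MSWE through part (b).

\section{Conclusion}

Norm differentiability is not needed for a limit theory of the MSWE. A Lipschitz model suffices at almost every parameter, and the failure of differentiability appears as a seminorm in the limit criterion. For networks this seminorm comes from atoms, and for location models it comes from singular projections. In location models the rate is determined by the mass of random slabs.

As in \cite{nadjahi}, we assume identifiability, so redundant network weights must be fixed, and convergence of $H_n$ along the full sequence is obtained when the limit minimizer is unique. Our rates describe the MSWE and are not minimax statements: an estimator tailored to a known singular support can be faster. Extending the slab criterion beyond translations is left open.

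\appendix

\section{Preliminaries}

We use the following classical results.
\begin{enumerate}
\item[(F1)] \emph{Calder\'on--Zygmund} \cite[Theorem 3.83]{afp}. If $f$ has bounded variation on an open subset of $\R^k$, then for almost every $\theta$ there is a vector $v$ such that $\int_{|h|\le1}|f(\theta+\eps h)-f(\theta)-\eps\ps hv|\,\rmd h=o(\eps)$.
\item[(F2)] \emph{Kirchheim} \cite[Theorem 2]{kirchheim}. If $f$ is a locally Lipschitz map from an open subset of $\R^k$ to a Banach space, then for almost every $\theta$ there is a seminorm $N_\theta$ such that $\|f(\theta+h)-f(\theta+h')\|=N_\theta(h-h')+o(|h|+|h'|)$.
\item[(F3)] \emph{Gaussian measures} \cite{bogachev}. The support of a centered Gaussian measure $\gamma$ on a separable Banach space is a closed linear subspace. If $g$ belongs to the Cameron--Martin space, the translate of $\gamma$ by $\eps g$ tends to $\gamma$ in total variation as $\eps\to0$. Approximating $\one_A$ in $L^1(\gamma)$ by bounded continuous functions, one deduces that $\gamma(A\setminus(A-\eps g))\to0$ for every Borel set $A$.
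\item[(F4)] \emph{Local time} \cite[Chapter VI]{revuz}. For a Brownian motion $B$ on $[0,1/2]$, there is almost surely a nonzero non-atomic measure $\ell$ such that $\eps^{-1}\Leb\{v\in I:0<\pm B(v)<\eps\}\to\ell(I)$ for every interval $I\subset[0,1/2]$ and either sign. By absolute continuity, the same holds for the restriction to $[0,1/2]$ of a standard Brownian bridge.
\item[(F5)] \emph{Besicovitch--Federer} \cite[Theorems 15.6 and 18.1]{mattila}. A Borel set of finite length is the disjoint union of a rectifiable part and a purely unrectifiable part. The projection of the latter on $\sigma$-almost every direction is Lebesgue-null.
\end{enumerate}

\section{Preliminary results}

\subsection{Difference quotients}

The first lemma is the $L^1$ case of the Brezis--Lieb lemma \cite{brezis}.
\begin{lemma}\label{lem:split}
If $g,R_j\in L^1(\lambda)$ and $R_j\to0$ in measure, then $\|g\pm R_j\|-\|g\|-\|R_j\|\to0$.
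\end{lemma}
\begin{proof}
For real $a,b$,
\begin{equation}\label{eq:min}
 0\le|a|+|b|-|a\pm b|\le2\min(|a|,|b|).
\end{equation}
Apply dominated convergence along subsequences on which $R_j\to0$ almost everywhere.
\end{proof}

\begin{lemma}\label{lem:oned}
Let $X,W$ be real random variables with $\E|W|<\infty$, let $A$ be an event, and set $\nu=\PP(A\cap\{X\in\cdot\})$. The function
\[
 \phi_\eps(t)=\eps^{-1}\E\big[\one_A(\one\{X+\eps W\le t\}-\one\{X\le t\})\big]
\]
satisfies $\int|\phi_\eps|\le\E[|W|\one_A]$. As $\eps\downarrow0$, the following hold.
\begin{enumerate}
\item[(i)] If $\nu\ll\Leb$, then $\phi_\eps\to-\psi$ in $L^1(\R)$, where $\psi$ is the density of $\E[W\one_A\one\{X\in\cdot\}]$.
\item[(ii)] If $\nu$ is purely atomic, then $\phi_\eps\to0$ in Lebesgue measure and $\int|\phi_\eps|\to\E[|W|\one_A]$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Fubini's theorem, replacing $W$ by $W'$ changes $\phi_\eps$ by at most $\E[|W-W'|\one_A]$ in $L^1(\R)$. The same is true of $\psi$. This gives the first bound, and reduces (i) and (ii) to a dense set of variables $W$.

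For (i), take $W$ simple. After splitting $A$, we may take $W$ equal to a constant $w\ne0$. Then $\phi_\eps$ is $-w$ times the convolution of the density of $\nu$ with the uniform density between $0$ and $\eps w$, and the claim follows.

For (ii), take $W$ bounded, and zero unless $X$ lies in a finite set. The contribution of a point $a$ of this set to $\eps\phi_\eps(t)$ is $-\PP(A,X=a,\eps W>t-a)$ for $t\ge a$, and $\PP(A,X=a,\eps W\le t-a)$ for $t<a$. It is supported within $O(\eps)$ of $a$, and its $L^1$ norm is $\eps\E[|W|\one_A\one\{X=a\}]$. These supports are disjoint for small $\eps$.
\end{proof}

\subsection{Mass of random slabs}

\begin{lemma}\label{lem:slab}
Let $r,\delta,A>0$, let $J\ge1$ be an integer, and let $Y'$ be an independent copy of $Y$. Then
\begin{enumerate}
\item[(i)] $\E[Q(Jr)/Q(r)]\le2J+1$;
\item[(ii)] $\int\min\big(\delta,\mu^u([t-r,t+r])\big)\,\rmd\lambda(u,t)\le3r\big(\PP(Q(r)\le A\delta)+3/A\big)$;
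\item[(iii)] $\PP(Q(r)\le\delta)\le\delta\Fav(r)/r$ if $\mu$ has compact support;
\item[(iv)] $\E Q(r)\le C_d\,\E\min(1,r/|Y-Y'|)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i)--(iii), we condition on $U=u$ and then integrate. Let $I_j=[jr,(j+1)r)$, $m_j=\mu^u(I_j)$ and $\bar m_j=m_{j-1}+m_j+m_{j+1}$. On the event $\ps uY\in I_j$, which has probability $m_j$, we have $m_j\le Q(r)\le\bar m_j$ and $Q(Jr)\le\sum_{|i-j|\le J}m_i$. Summing over $j$ gives (i).

The integral over $t$ in (ii) is at most $r\sum_j\min(\delta,\bar m_j)\le3r\sum_j\min(\delta,m_j)$. In the last sum, the indices with $\bar m_j\le A\delta$ contribute at most $\PP(Q(r)\le A\delta\mid U=u)$. There are at most $3/(A\delta)$ other indices, and each contributes at most $\delta$.

For (iii), the conditional probability is at most $\delta\,\#\{j:m_j>0\}$. Every $I_j$ with $m_j>0$ lies within distance $r$ of the projected support.

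Part (iv) is the usual energy estimate for projections. It follows from $\E Q(r)=\PP(|\ps U{Y-Y'}|\le r)$ and $\sigma(|u_1|\le a)\le C_da$.
\end{proof}

\subsection{The limiting slope does not vanish}

Let $\mu_\star=\mu$ be non-atomic, and let $\eta$ be the law of $(U,\ps UY)$. Since $\PP(\ps U{Y-Y'}=0)=0$, almost every $\mu^u$ is non-atomic. Hence $F_\star$ is uniformly distributed on $[0,1]$ under $\eta$. For $g\in L^2(\eta)$, define
\[
 \zeta(g)=\int u\,\sign g(u,t)\,\rmd\eta(u,t)\in\R^d .
\]
The next proof uses the principle, familiar from \cite{bouleau}, that the derivative of a Gaussian functional vanishes almost surely on each of its level sets.

\begin{lemma}\label{lem:slope}
$\PP(\zeta(G)=0)=0$.
\end{lemma}
\begin{proof}
View $G$ as a Gaussian element of $L^2(\eta)$, and let $A=\{\zeta(G)=0\}$. Fix distinct points $a,b$ in a countable dense subset $\mathsf C$ of the support of $\mu$, and set
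\[
 g(u,t)=\one\{\ps ua\le t\}-\one\{\ps ub\le t\}.
\]
Let $\varphi_\rho=\one_{B(a,\rho)}/\mu(B(a,\rho))-\one_{B(b,\rho)}/\mu(B(b,\rho))$ and $g_\rho(x)=\int_{\mathsf H_x}\varphi_\rho\,\rmd\mu$. Since $\varphi_\rho$ is a centered element of $L^2(\mu)$, the function $g_\rho$ is a Cameron--Martin direction for $G$. Also, $|g_\rho-g|\le2$, and $g_\rho\to g$ $\eta$-almost everywhere as $\rho\to0$. Bounding the density of $G(x)$ gives
\[
 \E|\zeta(G+\eps g)-\zeta(G+\eps g_\rho)|\le\eps\,e_\rho,\qquad
 e_\rho=\int\frac{|g-g_\rho|}{\sqrt{F_\star(1-F_\star)}}\,\rmd\eta .
\]
The weight is $\eta$-integrable, so $e_\rho\to0$. For $\delta>0$, Markov's inequality yields
\[
 \PP\big(A,\ |\zeta(G+\eps g)-\zeta(G)|>\delta\eps\big)\le\PP\big(A,\ \zeta(G+\eps g_\rho)\ne0\big)+e_\rho/\delta .
\]
Let $\eps\to0$, using (F3), and then let $\rho\to0$. We obtain
\begin{equation}\label{eq:level}
 \one_A\,\eps^{-1}\big(\zeta(G+\eps g)-\zeta(G)\big)\to0\quad\text{in probability}.
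\end{equation}

Wherever $g(u,t)\ne0$, it equals $\sign\ps u{b-a}$. The function $\ps u{b-a}\,(\sign(G+\eps g)-\sign G)$ is therefore nonnegative, and
\[
 \ps{b-a}{\zeta(G+\eps g)-\zeta(G)}\ge2\int|\ps u{b-a}|\ \mu^u\{t:-\eps<(gG)(u,t)<0\}\,\rmd\sigma(u).
\]
Set $\ell_{ab}(u)=\liminf_{j\to\infty}j\,\mu^u\{t:-1/j<(gG)(u,t)<0\}$. Take $\eps=1/j$ along a subsequence on which \eqref{eq:level} holds almost surely, and apply Fatou's lemma. It follows that, almost surely on $A$, we have $\ell_{ab}(u)=0$ for $\sigma$-almost every $u$ and all distinct $a,b\in\mathsf C$.

On the other hand, fix $u$ such that $\mu^u$ is non-atomic. The process $v\mapsto G(u,F_\star^{-1}(u,v))$ has the covariance of a Brownian bridge, and almost surely agrees for almost every $v$ with its continuous version. By (F4), $\ell_{ab}(u)\ge\ell(I_{ab}\cap[0,1/2])$, where $I_{ab}$ has endpoints $F_\star(u,\ps ua)$ and $F_\star(u,\ps ub)$. Every compact subinterval of $(0,1)$ lies in some $I_{ab}$. Hence $\sup_{a,b}\ell_{ab}(u)>0$ almost surely. Fubini's theorem now gives $\PP(A)=0$.
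\end{proof}

\section{Postponed proofs}\label{app:proofs}

\subsection{Differentiation: Proof of Theorem~\ref{thm:diff}}

\begin{proof}
Convergence in $\SW$ implies weak convergence \cite[Theorem 1]{nadjahi}. By the portmanteau theorem, $(\theta,x)\mapsto F_\theta(x)$ is therefore upper semi-continuous, and hence Borel. It suffices to work on an open ball $\mathsf B$ such that the model is $L$-Lipschitz on a neighborhood of its closure.

\emph{Construction of $D$.} For each basis vector $e_i$ and all large $j$,
\[
 \int\!\!\int_{\mathsf B}j\,|F_{\theta+e_i/j}(x)-F_\theta(x)|\,\rmd\theta\,\rmd\lambda(x)\le L\Leb(\mathsf B).
\]
By Fatou's lemma, the inner integral has a finite lower limit for almost every $x$. Testing against functions in $C_c^1(\mathsf B)$ shows that, for such $x$, the function $\theta\mapsto F_\theta(x)$ has bounded variation on $\mathsf B$.

Define $D_\theta(x)$ as the limit as $j\to\infty$ of the average of $(k+2)\,j\,(F_{\theta+h/j}(x)-F_\theta(x))\,h$ over $|h|\le1$, and as zero if the limit does not exist. This function is jointly Borel, and it equals the vector in (F1) whenever that vector exists. Write $D=D_{\ts}$ and $R_\eps(h)=\Delta_\eps(h)-\ps hD$. By (F1), Fubini's theorem and rescaling, almost every $\ts\in\mathsf B$ satisfies
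\[
 \int_{|h|\le\rho}|R_\eps(h)(x)|\,\rmd h\to0\qquad\text{for $\lambda$-almost every $x$ and every $\rho>0$}.
\]
By bounded convergence, the functions $h\mapsto\int\min(1,|R_\eps(h)|)\,\rmd\pi$ tend to zero in $L^1$ of each ball. They are equicontinuous, since their increments are at most $L|h-h'|+\int\min(1,|h-h'||D|)\,\rmd\pi$. They therefore tend to zero at every $h$. Thus $R_\eps(h)\to0$ in measure, and Fatou's lemma gives $\|\ps hD\|\le L|h|$.

\emph{Construction of $S$.} We may also assume that (F2) holds at $\ts$, so that $\|\Delta_\eps(h)-\Delta_\eps(h')\|\to N_{\ts}(h-h')$. Lemma~\ref{lem:split} gives
\[
 \|R_\eps(h)-R_\eps(h')\|\to S(h-h'),\qquad\text{where }S(h)=N_{\ts}(h)-\|\ps hD\|.
\]
Taking $h'=0$ shows that $\|R_\eps(h)\|\to S(h)\ge0$. The display then gives $S(h-h')\le S(h)+S(h')$. Since $S$ is absolutely homogeneous, it is a seminorm, and $\ts$ is regular.

\emph{The last two claims.} At any regular parameter, Lemma~\ref{lem:split} gives $\|\Delta_\eps(h)\|\to N(h)$. Both $\|\Delta_\eps(h)\|$ and $\|R_\eps(h)\|$ are Lipschitz in $h$ on the unit sphere, uniformly in small $\eps$, so both converge uniformly there. This proves the expansion of $\SW$, and shows that $S=0$ implies \eqref{eq:nd}. Conversely, an $L^1$ derivative must equal $D$ by uniqueness of limits in measure, and then $S=0$.
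\end{proof}

\subsection{Asymptotic distribution: Proof of Theorem~\ref{thm:limit}}

\begin{proof}
Let $M_\eps(g,h)=\|g-\Delta_\eps(h)\|$. By Lemma~\ref{lem:split}, $M_\eps\to M$ pointwise. For bounded $h,h'$ and small $\eps$,
\[
 |M_\eps(g,h)-M_\eps(g',h')|\le\|g-g'\|+L|h-h'|,
\]
so the convergence is uniform on compact subsets of $L^1(\lambda)\times\R^k$. With $\eps=n^{-1/2}$, we have $\sqrt n\,\SW(\hat\mu_n,\mu_{\ts+\eps h})=M_\eps(G_n,h)$.

By \Aref{a:ident} and the triangle inequality,
\[
 c\min(|H_n|,\sqrt n)\le\sqrt n\,\SW(\mu_{\tn},\mu_\star)\le2\|G_n\|+o_\PP(1).
\]
Thus $(G_n,H_n)$ is tight, and $M_\eps(G_n,H_n)=M(G_n,H_n)+o_\PP(1)$. For each fixed $h$, the definition of $\tn$ then gives $M(G_n,H_n)\le M(G_n,h)+o_\PP(1)$. Since $M$ is continuous, every limit $(G,H)$ almost surely satisfies $M(G,H)\le M(G,h)$ for all rational $h$, and hence for all $h$. Along the corresponding subsequence,
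\[
 \sqrt n\,\inf_\theta\SW(\hat\mu_n,\mu_\theta)=M(G_n,H_n)+o_\PP(1)\xrightarrow{w}\min_hM(G,h).
\]
This limit law does not depend on the subsequence. If the minimizer is almost surely unique, neither does the law of $H$.
\end{proof}

\subsection{Neural generators: Proof of Theorem~\ref{thm:net}}

\begin{proof}
The open set in \Aref{a:gen} has countably many components. Let $A$ be the event that $Z$ lies in a component on which $T_{\ts}$ is constant. A nonzero analytic function on a connected open set vanishes only on a null set, so $A=\{\nabla_zT_{\ts}(Z)=0\}$ almost surely. On $A$, the variable $\ps uY$ takes countably many values.

On any other component, $\ps u{T_{\ts}}$ is non-constant for all $u$ outside a proper linear subspace. Its gradient is then nonzero almost everywhere, and the implicit function theorem shows that preimages of null sets are null. Therefore, for $\sigma$-almost every $u$, the law of $\ps uY$ on $A^c$ is absolutely continuous.

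Fix $h$. By \Aref{a:gen}, replacing $\mu_{\ts+\eps h}$ by the law of $Y+\eps Vh$ changes $\Delta_\eps(h)$ by $o(1)$ in $L^1(\lambda)$. Apply Lemma~\ref{lem:oned} with $X=\ps uY$ and $W=\ps u{Vh}$, using (i) on $A^c$ and (ii) on $A$. All the norms involved are bounded by $\E|Vh|$, so we may integrate over $u$ by dominated convergence. The contribution of $A^c$ converges in $L^1(\lambda)$ to $\ps hD$. The contribution of $A$ converges to zero in measure, and its norm converges to
\[
 \int\E[|\ps u{Vh}|\one_A]\,\rmd\sigma(u)=\kappa_d\,\E[|Vh|\one_A].
\]
This proves regularity and both formulas. Property \eqref{eq:ac} follows from the formula for $D$.

For a network, induction on the layers gives $|T_\theta(z)-T_{\theta'}(z)|\le C(1+|z|)|\theta-\theta'|$ for bounded parameters. This implies \Aref{a:lip}. By the theorems of Rademacher and Fubini, for almost every $\ts$ the map $\theta\mapsto T_\theta(Z)$ is almost surely differentiable at $\ts$. Dominated convergence gives the expansion in \Aref{a:gen}.

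Analyticity also follows by induction. On each component of the open set obtained for the previous layers, a pre-activation is analytic. Either it is constant, or it takes the finitely many exceptional values of the activation on a relatively closed null set, which we remove.
\end{proof}

\subsection{Mass on the kernel: Proof of Theorem~\ref{thm:kernel}}

The use of the Borsuk--Ulam theorem below is in the spirit of the Hobby--Rice theorem on $L^1$ approximation \cite{hobby}.

\begin{proof}
If $D=0$, the minimizers of $M(G,\cdot)$ are those of $S$. Assume that $D\ne0$, and define
\[
 \rmd\omega=|D|\,\rmd\lambda,\qquad \xi(g)=\int D\,\sign g\ \rmd\lambda\in\R^k .
\]
Call $g$ \emph{transversal} if $\omega(g=0)=0$. The map $\xi$ is odd. By dominated convergence, it is continuous on $L^1(\lambda)$ at every transversal $g$.

\emph{Step 1: for each $j$, the vector $(G(x_1),\dots,G(x_j))$ is non-degenerate for $\omega^{\otimes j}$-almost every $(x_1,\dots,x_j)$.} We must show that $1,\one_{\mathsf H_{x_1}},\dots,\one_{\mathsf H_{x_j}}$ are linearly independent in $L^2(\mu_\star)$. By induction, it suffices to prove that $\omega\{x:\one_{\mathsf H_x}\in\mathcal V\}=0$ for each finite-dimensional subspace $\mathcal V$. For fixed $u$, the half-spaces $\mathsf H_{(u,t)}$ are nested, so those with distinct positive masses have linearly independent indicators. Thus $\{t:\one_{\mathsf H_{(u,t)}}\in\mathcal V\}$ lies in finitely many level sets of $F_\star(u,\cdot)$. Each level set is an interval whose interior is $\mu_\star^u$-null. We conclude by \eqref{eq:ac}.

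\emph{Step 2: there is $\bar g$ in the support of $G$ such that $\xi(\bar g)=0$ and $\bar g-\ps hD$ is transversal for every $h$.} Let $g_0,\dots,g_k$ be independent copies of $G$. For $(x_1,\dots,x_{2k+1})$ as in Step 1, the $k+1$ vectors $(g_i(x_j))_j\in\R^{2k+1}$ are independent and have densities. They are thus almost surely linearly independent modulo the subspace $\{(\ps h{D(x_j)})_j:h\in\R^k\}$, whose dimension is at most $k$. By Fubini's theorem, we can fix $g_0,\dots,g_k$ in the support of $G$ for which this holds at $\omega^{\otimes(2k+1)}$-almost every tuple.

For every $a\in\R^{k+1}\setminus\{0\}$ and every $h$, the function $\sum_ia_ig_i-\ps hD$ is then transversal. Otherwise, the tuples of points in its zero set would have positive measure and would violate the independence above. The map $a\mapsto\xi(\sum_ia_ig_i)$ is therefore continuous and odd from $\mathbb S^k$ to $\R^k$. By the Borsuk--Ulam theorem it vanishes at some $a$. By (F3), $\bar g=\sum_ia_ig_i$ lies in the support of $G$.

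\emph{Step 3: for $g$ near $\bar g$, all minimizers of $M(g,\cdot)$ lie in $\ker S$.} By Step 2, the convex function $\Phi(h)=\|\bar g-\ps hD\|$ is differentiable, with gradient $-\xi(\bar g-\ps hD)$, and is minimized at $0$. Since $S$ is also minimized at $0$, every minimizer $\bar h$ of $M(\bar g,\cdot)=\Phi+S$ minimizes both terms. Hence
\begin{equation}\label{eq:both}
 \bar h\in\ker S,\qquad\xi(\bar g-\ps{\bar h}D)=0 .
\end{equation}
Suppose that $f_j\to\bar g$ and that $h_j\notin\ker S$ minimizes $M(f_j,\cdot)$. Comparison with $h=0$ gives $N(h_j)\le2\|f_j\|$. Since $N$ is a norm, we may assume that $h_j$ converges, and its limit $\bar h$ minimizes $M(\bar g,\cdot)$. Let $h_j'$ be the orthogonal projection of $h_j$ on $\ker S$. Then $h_j'\to\bar h$, and $S(h_j)\ge c'|h_j-h_j'|$ for a constant $c'>0$. The subgradient inequality at $h_j'$ gives
\[
 M(f_j,h_j)-M(f_j,h_j')\ge\big(c'-|\xi(f_j-\ps{h_j'}D)|\big)\,|h_j-h_j'| .
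\]
By \eqref{eq:both} and continuity of $\xi$ at the transversal function $\bar g-\ps{\bar h}D$, the right side is positive for large $j$. This contradicts the minimality of $h_j$.

The neighborhood in Step 3 has positive probability $p$ under the law of $G$. The last assertion follows from Theorem~\ref{thm:limit} and the portmanteau theorem, applied along subsequences to the open set $\{h:\dist(h,\ker S)<\delta\}$.
\end{proof}

\subsection{Slab criterion: Proof of Theorem~\ref{thm:slab}}

\begin{proof}
By translation, take $\ts=0$. Let $L_n(\theta)=\SW(\hat\mu_n,\mu_\theta)$. The quantile formula in \eqref{eq:sw} shows that $L_n$ is convex and that $\|F_\theta-F_\star\|=\kappa_d|\theta|$.

(a) Fix $\eps\in(0,1)$ and $C>0$, and work on the event $\sup_x|G_n(x)|\le C$. If $|\theta|=\eps r_n$, then $|F_\theta-F_\star|(u,t)\le\mu^u([t-r_n,t+r_n])$. By \eqref{eq:min} and Lemma~\ref{lem:slab}(ii), for every $A>0$,
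\[
 \frac{L_n(\theta)-L_n(0)}{r_n}\ge\kappa_d\,\eps-6\,\PP\big(\sqrt n\,Q(r_n)\le AC\big)-\frac{18}A .
\]
This is positive if we take $A$ large and then $n$ large. By convexity, $|\tn|<\eps r_n$ on the event considered. Half-spaces form a Vapnik--Chervonenkis class, so $\sup_x|G_n(x)|=O_\PP(1)$. Letting $C\to\infty$ proves (a).

(b) Fix an integer $J\ge1$ and put $r=Jr_n$. By Lemma~\ref{lem:slab}(i), $\sqrt n\,Q(r)\to0$ in probability. Let $h$ be a unit vector. Take $U$, $Y$ and a uniform variable $\tau$ on $[0,1]$, independent of each other and of the sample, and write $\E',\PP'$ for integration over these three variables only. Set
\[
 X=\ps UY,\qquad T=X+\tau r\ps Uh .
\]
For $\ps uh\ne0$, let $p_u$ be the density of $T$ given $U=u$. Then
\[
 (F_{rh}-F_\star)(u,t)=-r\ps uh\,p_u(t),\qquad|F_{rh}-F_\star|(U,T)\le Q(r).
\]
The second relation holds because the interval between $T-r\ps Uh$ and $T$ lies in $[X-r,X+r]$. Apply the inequality $\big||a-b|-|a|+b\sign a\big|\le2|b|\one\{|a|\le|b|\}$ with $a=G_n/\sqrt n$ and $b=F_{rh}-F_\star$, and integrate. This gives
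\begin{equation}\label{eq:lin}
 \Big|\frac{L_n(rh)-L_n(0)}r-\E'\big[\ps Uh\sign G_n(U,T)\big]\Big|\le2\,\PP'\big(|G_n(U,T)|\le\sqrt n\,Q(r)\big).
\end{equation}

Given $(U,Y,\tau)$, the difference $G_n(U,T)-G_n(U,X)$ is centered with variance at most $Q(r)$. It therefore tends to zero in joint probability. By the binomial central limit theorem, $G_n(U,X)$ converges in law to a mixture of the distributions $\mathcal N(0,v(1-v))$, with $v$ uniform on $[0,1]$. This mixture has no atom at zero. Hence the events $\{|G_n(U,T)|\le\sqrt n\,Q(r)\}$ and $\{\sign G_n(U,T)\ne\sign G_n(U,X)\}$ have vanishing joint probability. By Markov's inequality, \eqref{eq:lin} becomes
\begin{equation}\label{eq:slope}
 \frac{L_n(rh)-L_n(0)}r=\ps h{\zeta(G_n)}+o_\PP(1).
\end{equation}

Each mixed moment of $\zeta(G_n)$ is the integral, against a power of $\eta$, of a bounded function times $\E\prod_j\sign G_n(x_j)$. The variable $G(x)$ has positive variance for $\eta$-almost every $x$. By the multivariate central limit theorem and bounded convergence, these moments converge to those of $\zeta(G)$. Since $|\zeta|\le1$, we get $\zeta(G_n)\xrightarrow{w}\zeta(G)$.

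Now apply \eqref{eq:slope} to the $2d$ vectors $\pm e_i$. As $L_n(0)-\kappa_d|\tn|\le L_n(\tn)\le L_n(\pm re_i)$, we obtain
\[
 \frac{\kappa_d|\tn|}{Jr_n}\ge\max_i|\zeta_i(G_n)|-o_\PP(1).
\]
For every $A>0$, it follows that
\[
 \limsup_n\PP(|\tn|\le Ar_n)\le\PP\big(\max_i|\zeta_i(G)|\le\kappa_dA/J\big).
\]
By Lemma~\ref{lem:slope}, the right side tends to zero as $J\to\infty$.
\end{proof}

\subsection{Exact rates: Proof of Corollaries~\ref{cor:iff}, \ref{cor:rect} and \ref{cor:fractal}}

We use Theorem~\ref{thm:slab} in the following form, obtained by a diagonal argument. Let $(b_n)$ range over all positive sequences with $b_n\to\infty$ and $b_n\le\log n$ eventually. If $\sqrt n\,Q(a_nb_n)\to\infty$ in probability for all of them, then $|\tn-\ts|=O_\PP(a_n)$. If $\sqrt n\,Q(a_n/b_n)\to0$ in probability for all of them, then $\lim_{\delta\to0}\limsup_n\PP(|\tn-\ts|\le\delta a_n)=0$.

\begin{proof}[Proof of Corollary~\ref{cor:iff}]
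Since $\SW(\mu_\theta,\mu_{\theta'})=\kappa_d|\theta-\theta'|$, both \Aref{a:lip} and \Aref{a:ident} hold. Take $\ts=0$, and let $f_u$ be the density of the absolutely continuous part of $\mu^u$. Lebesgue's differentiation theorem gives $\Delta_\eps(h)(u,t)\to-\ps uh f_u(t)$ almost everywhere, while $\|\Delta_\eps(h)\|=\kappa_d|h|$. By Lemma~\ref{lem:split}, $\ts$ is regular, with $D(u,t)=-uf_u(t)$ and the stated $S$. In particular, \eqref{eq:ac} holds.

If $w=0$ almost everywhere, then $\mu$ is non-atomic and $Q(r)/r\to2f_U(\ps UY)\in(0,\infty)$ almost surely as $r\to0$. Theorem~\ref{thm:slab} gives $|\tn|\asymp_\PP n^{-1/2}$. Otherwise, $\{w>0\}$ has positive measure, so $S$ is a norm. Theorem~\ref{thm:kernel} then rules out $|\tn|\asymp_\PP n^{-1/2}$.

If $w>1/2$ almost everywhere, then $S(h)>\|\ps hD\|$ for $h\ne0$. Hence $0$ is the only minimizer of $M(g,\cdot)$ for every $g$, and Theorem~\ref{thm:limit} gives $H_n\to0$.
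\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rect}]
Let $\gamma$ be a $C^1$ curve parametrized by arc length. By Fubini's theorem, for $\sigma$-almost every $u$ we have $\ps u{\gamma'}\ne0$ almost everywhere. The projection of arc length on such a direction is absolutely continuous. Together with (F5), this shows that $w(u)$ equals, for almost every $u$, the $\mu$-mass of the purely unrectifiable part of $K$. Apply Corollary~\ref{cor:iff}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fractal}]
The measure $\mu$ is non-atomic. By Lemma~\ref{lem:slab}(iv) and a dyadic decomposition,
\[
 \E Q(r)\le C\sum_{j\ge0}2^{-j}\min\big(1,(2^jr)^s\big).
\]
This is $O(r^{\min(s,1)})$ if $s\ne1$, and $O(r\log\frac1r)$ if $s=1$. Both lower bounds follow from Theorem~\ref{thm:slab}(b).

For the upper bounds we use Theorem~\ref{thm:slab}(a). If $s<1$, then $Q(r)\ge\mu(B(Y,r))\ge cr^s$, which gives the rate $n^{-1/(2s)}$. For $s\ge1$, Lemma~\ref{lem:slab}(iii) gives
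\[
 \PP\big(\sqrt n\,Q(r)\le A\big)\le\frac{A\Fav(r)}{\sqrt n\,r}.
\]
Since $\Fav$ is bounded on $(0,1]$, the right side vanishes asymptotically for $r=b_nn^{-1/2}$. Under the hypothesis in (b), it does so for $r=b_nn^{-1/2}(\log n)^{-\beta}$.
\end{proof}

\end{document}
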